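\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.45cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\ID}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries Universal critical windows for intersections\\ of symmetric and unitarily invariant unit balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given two unit balls of volume one, the volume of the intersection of the first with the $t$-fold dilate of the second increases from $0$ to $1$. We show that for every pair of unitarily invariant norms on the self-adjoint $n\times n$ matrices this happens in a window of relative width $O(n^{-2/3})$, with tail bounds of Tracy--Widom type and absolute constants. We also locate the threshold up to a factor $1+O(n^{-2/7})$. For every pair of symmetric norms on $\IR^n$ the relative width is $O(1/\log n)$, with tail bounds of Gumbel type. Both widths are attained by examples of Sonnleitner and Th\"ale. The matrix result rests on a rigidity theorem for all self-adjoint random matrices with a log-concave, conjugation invariant density: after removal of the trace, the eigenvalues concentrate around their expectations on the scales known from the Gaussian ensembles. No smoothness or uniform convexity is assumed.
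\end{abstract}

\section{Introduction}

How much of a high-dimensional convex body is covered by a dilate of another one? For $\ell_p^n$-balls, Schechtman and Schmuckenschl\"ager \cite{SS91} found that the answer jumps from almost nothing to almost everything at a critical dilation. Such thresholds have since been established one family at a time, for instance for Orlicz balls \cite{KP21}, Lorentz balls \cite{KPS25,MP26} and Schatten balls \cite{KPT20}. In this paper we show that symmetry and convexity alone force a sharp threshold, and we determine how wide the transition can be.

Let $n\ge2$. A norm $\|\cdot\|_X$ on $\IR^n$ is called \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. We write $\IB_X^n$ for its unit ball and $\ID_X^n$ for the multiple of $\IB_X^n$ of volume one. For $\beta\in\{1,2,4\}$, let $H_n(\mathbb F_\beta)$ be the space of real, complex or quaternionic self-adjoint $n\times n$ matrices. It has real dimension $d_n=\beta n(n-1)/2+n$ and Lebesgue measure $\vol_{\beta,n}$. The unitarily invariant norms on this space are the norms $\|A\|_X=\|\lambda(A)\|_X$, where $X$ is symmetric and $\lambda(A)$ lists the eigenvalues in decreasing order. Their unit balls and the volume-one multiples are denoted by $\IB^n_{X,\beta}$ and $\ID^n_{X,\beta}$. An index $p$ stands for $X=\ell_p^n$.

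For $\ell_p^n$- and $\ell_q^n$-balls with $p\neq q$ and $q<\infty$, the transition has a Gaussian profile \cite{Sch01,KPT19}. Sonnleitner and Th\"ale \cite{ST23} found two other profiles. They state the following for $s=0$, and their proofs apply to every $s$.

\begin{proposition}[Sonnleitner/Th\"ale]\label{prop:ST}
Let $F_2$ be the Tracy--Widom distribution function for $\beta=2$. For $s\in\IR$,
\begin{align*}
\lim_{n\to\infty}\vol_n\big(\ID_1^n\cap e^{-1}(\log n+s)\,\ID_\infty^n\big)&=\exp(-e^{-s}),\\
\lim_{n\to\infty}\vol_{2,n}\big(\ID_{2,2}^n\cap e^{1/4}(1+sn^{-2/3})\,\ID_{\infty,2}^n\big)&=F_2(2s)^2 .
\end{align*}
\end{proposition}

These transitions have relative widths $1/\log n$ and $n^{-2/3}$. We prove that, up to constants, they are the slowest possible among all pairs of norms in their classes. Throughout, $c$ and $C$ denote positive \emph{absolute} constants, which may change from line to line. In particular, the norms may depend on $n$ in an arbitrary way. We begin with the commutative case, which is much simpler.

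\begin{theorem}\label{thm:sym}
Let $X,Y$ be symmetric norms on $\IR^n$. Let $Z$ be uniformly distributed in $\IB_X^n$, let $Z^*$ be the decreasing rearrangement of $(|Z_1|,\dots,|Z_n|)$, and put
\[
\tau:=\|\IE Z^*\|_Y\Big(\frac{\vol_n(\IB_Y^n)}{\vol_n(\IB_X^n)}\Big)^{1/n}.
\]
Then, for all $0<\eps\le1$,
\[
\vol_n\big(\ID_X^n\cap(1-\eps)\tau\ID_Y^n\big)\le C\exp(-n^{c\eps})
\qquad\text{and}\qquad
\vol_n\big(\ID_X^n\cap(1+\eps)\tau\ID_Y^n\big)\ge1-Cn^{-c\eps}.
\]
\end{theorem}

To state the main result, put
\[
W:=\{x\in\IR^n\colon x_1>\dots>x_n\},\qquad \Delta(x):=\prod_{i<j}(x_i-x_j).
\]
The function $\Delta$ has exactly one maximizer $\gamma^X$ on $W\cap\IB_X^n$ with coordinate sum zero (see Section~\ref{sec:matrix}). We call it the \emph{Fekete point} of $X$ and write $\delta_X:=\Delta(\gamma^X)^{2/(n(n-1))}$.

\begin{theorem}\label{thm:matrix}
Let $\beta\in\{1,2,4\}$ and let $X,Y$ be symmetric norms on $\IR^n$. Let $Z$ be uniformly distributed in $\IB^n_{X,\beta}$, and put
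\[
\tau:=\|\IE\lambda(Z)\|_Y\Big(\frac{\vol_{\beta,n}(\IB_{Y,\beta}^n)}{\vol_{\beta,n}(\IB_{X,\beta}^n)}\Big)^{1/d_n}.
\]
Then, for all $0<\eps\le1$,
\begin{align*}
\vol_{\beta,n}\big(\ID_{X,\beta}^n\cap(1-\eps)\tau\ID_{Y,\beta}^n\big)&\le C\exp(-cn^2\eps^3),\\
\vol_{\beta,n}\big(\ID_{X,\beta}^n\cap(1+\eps)\tau\ID_{Y,\beta}^n\big)&\ge1-C\exp(-cn\eps^{3/2}).
\end{align*}
Moreover, as $n\to\infty$ and uniformly in $X$ and $Y$,
\begin{equation}\label{eq:location}
\tau=\big(1+O(n^{-2/7})\big)\,\|\gamma^X\|_Y\,\frac{\delta_Y}{\delta_X}.
\end{equation}
\end{theorem}

\begin{remark}
For $\eps=s/\log n$ the error terms in Theorem~\ref{thm:sym} are $C\exp(-e^{cs})$ and $Ce^{-cs}$. For $\eps=sn^{-2/3}$ those in Theorem~\ref{thm:matrix} are $Ce^{-cs^3}$ and $Ce^{-cs^{3/2}}$. These are the shapes of the tails of the Gumbel and the Tracy--Widom law. By Proposition~\ref{prop:ST}, neither the widths nor these shapes can be improved in general.
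\end{remark}

\begin{remark}
For Schatten norms with fixed exponents, the threshold was found in \cite{KPT20}. Wang and Zeng \cite{WZ26} recently determined the exponential rates at a fixed distance from it. Theorem~\ref{thm:matrix} does not give such exact rates, but it holds for all pairs of norms and down to the critical scale. Even a Poincar\'e inequality of optimal order on $\IB^n_{X,\beta}$ would only give the width $n^{-1/2}$ when $Y=\ell_\infty^n$. We do not claim that a limit profile exists for general norms, and \eqref{eq:location} does not locate $\tau$ within the critical window.
\end{remark}

Theorem~\ref{thm:matrix} is deduced from a result in random matrix theory. Let $\beta\ge1$ be real. We call a random vector $\lambda\in W$ a \emph{convex $\beta$-ensemble} if its density is proportional to
\begin{equation}\label{eq:density}
\Delta(x)^\beta e^{-F(x)},\qquad x\in W,
\end{equation}
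where $F\colon\IR^n\to(-\infty,\infty]$ is convex, lower semicontinuous, permutation invariant, finite on some nonempty open set, and tends to infinity at infinity. By Weyl's integration formula \cite[Section 4.1]{AGZ10}, this covers the eigenvalues of every random matrix in $H_n(\mathbb F_\beta)$ with a log-concave, conjugation invariant density. For $x\in W$ and $1\le i\le n$ we write
\[
L(x):=x_1-x_n,\qquad \bar x:=\frac1n\sum_{j=1}^nx_j,\qquad \hat\imath:=\min(i,n+1-i),\qquad s_i:=n^{-2/3}\hat\imath^{-1/3}.
\]
Thus $s_i$ is the order of the $i$-th spacing in a Gaussian ensemble whose spectrum has length one.

\begin{theorem}\label{thm:rigid}
Let $\beta\ge1$ and let $\lambda$ be a convex $\beta$-ensemble. Put $D:=\IE L(\lambda)$ and $m_i:=\IE[\lambda_i-\bar\lambda]$. Then the following hold for $0\le t\le n$ and $0<\eps\le1$.
\begin{itemize}
\item[(a)] $\IE[\lambda_i-\lambda_{i+1}]\le CDs_i$ for $1\le i<n$.
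\item[(b)] $\IP\big[|\lambda_i-\bar\lambda-m_i|\ge tDs_i\big]\le C\exp\big(-c\min\{t,\,t^2/\log(2\hat\imath)\}\big)$ for $1\le i\le n$.
\item[(c)] $\IP\big[\max_i|\lambda_i-\bar\lambda-m_i|\ge\eps D\big]\le C\exp(-cn\eps^{3/2})$.
\item[(d)] $\IP\big[\lambda_i-\lambda_{n+1-i}\le m_i-m_{n+1-i}-\eps D\text{ for some }i\le n/2\big]\le C\exp(-cn^2\eps^3)$.
\end{itemize}
\end{theorem}

\begin{remark}
By (b), a single eigenvalue fluctuates by at most $O(\sqrt{\log(2\hat\imath)})$ units $Ds_i$, and with high probability all eigenvalues stay within $O(\log n)$ such units. Both orders are attained by the GUE \cite{Gus05,CFLW21}. Rigidity was known for potentials $F(x)=n\sum_iV(x_i)$ with $V$ fixed: up to factors $n^{\eta}$, $\eta>0$, for regular one-cut $V\in C^4$ \cite{BEY14}, in optimal form for regular one-cut analytic $V$ \cite{BMP22}, and up to powers of $\log n$ for $V(x)=|x|^p$ with $p\ge2$ \cite{DMP25}. Those results centre at the quantiles of an equilibrium measure. In our generality there need not be one, and we centre at expectations. Subtracting $\bar\lambda$ is necessary, since \eqref{eq:density} allows the trace to have an arbitrarily large variance.
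\end{remark}

The proof of Proposition~\ref{prop:ST} uses exact volume formulas and limit theorems for the GUE. Neither is available for general norms, and we replace them by three arguments.
\begin{itemize}
\item[1.] We couple the Langevin dynamics of \eqref{eq:density} with that of a Gaussian ensemble whose spectrum is wider by a constant factor. The potential $F$ can only shrink gaps, and the pressure exerted by distant eigenvalues makes up for its lack of uniform convexity. This gives (a). Synchronous couplings of Dyson Brownian motions were used in \cite{BEYY16}, and monotonicity of gaps appears in \cite{Tsa16,MV23,AH23}. The passage from monotonicity to an $\ell_1$-contraction is in the spirit of \cite{CT80}.
\item[2.] Upper bounds on gaps are lower bounds on the convexity of $-\log\Delta$. We turn them into (b)--(d) with the Pr\'ekopa--Leindler inequality, following the method of \cite{Mau91,BL00}, and a dyadic decomposition. Log-concavity of $\beta$-ensembles has also been exploited in \cite{BKM24,Joh26}.
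\item[3.] For a unit ball, the trace is controlled by conditioning on the singular values. The signs of the eigenvalues then form a spin system which does not depend on the norm, and to which a discrete Pr\'ekopa--Leindler inequality \cite{KL19,HKS21} applies.
\end{itemize}

Section~\ref{sec:frame} collects the common tools. Theorems~\ref{thm:sym}, \ref{thm:rigid} and \ref{thm:matrix} are proved, in this order, in Sections~\ref{sec:sym}, \ref{sec:rigid} and \ref{sec:matrix}.

\section{A common framework}\label{sec:frame}

As in \cite[Section 2]{ST23}, we express intersection volumes as probabilities. Let $B_X,B_Y$ be unit balls in a $d$-dimensional space, let $D_X,D_Y$ be their multiples of volume one, and let $Z$ be uniform in $B_X$. By homogeneity,
\begin{equation}\label{eq:prob}
\vol(D_X\cap tD_Y)=\IP\Big[\|Z\|_Y\le t\Big(\frac{\vol(B_X)}{\vol(B_Y)}\Big)^{1/d}\Big].
\end{equation}
So the tail bounds in Theorems~\ref{thm:sym} and \ref{thm:matrix} say that $\|Z\|_Y$ concentrates around $\|\IE Z^*\|_Y$ and $\|\IE\lambda(Z)\|_Y$, respectively.

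Let $S_k(x)$ be the sum of the $k$ largest of the numbers $|x_1|,\dots,|x_n|$. By Ky Fan's dominance principle \cite[Chapter IV]{Bha97}, if $S_k(x)\le S_k(z)$ for all $k$, then $\|x\|_Y\le\|z\|_Y$ for every symmetric norm $Y$. In particular, symmetric norms are monotone in the moduli of the coordinates, and with $\one=(1,\dots,1)$,
\begin{equation}\label{eq:sandwich}
n^{-1}\|x\|_1\|\one\|_Y\le\|x\|_Y\le\|x\|_\infty\|\one\|_Y .
\end{equation}

Nonzero linear functionals of a random vector with a log-concave density again have log-concave densities. We use the following standard facts about a real random variable $\xi$ with a log-concave density; see \cite[Chapter 2]{BGVV14}:
\begin{equation}\label{eq:lc}
\IP[\xi\ge\IE\xi]\ge e^{-1},\qquad \IP\big[|\xi-\IE\xi|\ge t\sqrt{\Var\,\xi}\big]\le Ce^{-ct},\qquad \IE\xi^2\le2(\IE\xi)^2\ \text{ if }\xi\ge0 .
\end{equation}

The density \eqref{eq:density} is log-concave, with a surplus that we measure by the cost
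\[
\cC(x,z):=\sum_{i<j}\Big(\frac{(z_i-z_j)-(x_i-x_j)}{(z_i-z_j)+(x_i-x_j)}\Big)^2,\qquad x,z\in W .
\]

\begin{lemma}\label{lem:PL}
Let $\lambda$ be a convex $\beta$-ensemble with density $f$ and $D=\IE L(\lambda)$. Then
\begin{equation}\label{eq:mid}
f\Big(\frac{x+z}2\Big)^2\ge f(x)f(z)e^{\cC(x,z)},\qquad x,z\in W,
\end{equation}
and for Borel sets $A,B\subset W$,
\begin{equation}\label{eq:PL}
\IP[\lambda\in A]\,\IP[\lambda\in B]\le\exp\Big(-\inf_{x\in A,\,z\in B}\cC(x,z)\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:span}
\IP[L(\lambda)\ge12D]\le2e^{-(n-1)/4}.
\end{equation}
\end{lemma}

\begin{proof}
For $a,b>0$ and $q=(b-a)/(b+a)$ we have $(a+b)^2/(4ab)=(1-q^2)^{-1}\ge e^{q^2}$. As $F$ is convex and $\beta\ge1$, this gives \eqref{eq:mid}. The Pr\'ekopa--Leindler inequality then gives \eqref{eq:PL}.

Now take $A=\{L\le2D\}$, which has probability at least $1/2$, and $B=\{L\ge12D\}$. If $z\in B$ and $1<j<n$, then $z_1-z_j\ge6D$ or $z_j-z_n\ge6D$. Together with the pair $(1,n)$, this provides $n-1$ pairs, each of which contributes at least $1/4$ to $\cC(x,z)$ when $x\in A$.
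\end{proof}

\section{Proof of Theorem \ref{thm:sym}}\label{sec:sym}

Put $Z^*_{n+1}:=0$, $g_k:=Z^*_k-Z^*_{k+1}$, $a_k:=\IE g_k$ and $m:=\IE Z^*$. With $e_1,\dots,e_n$ the standard basis, the vector $g$ is uniformly distributed in the convex set
\[
G:=\Big\{g\in(0,\infty)^n\colon\Big\|\sum_{l=1}^ng_l(e_1+\dots+e_l)\Big\|_X\le1\Big\},
\]
and $S_k(Z)=\sum_l\min(k,l)g_l$ is a linear function of $g$ with expectation $S_k(m)$.

\begin{lemma}\label{lem:mono}
The sequence $(a_k)$ is nonincreasing and the sequence $(ka_k)$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $j<k$. If $g\in G$ and $g_k>g_j$, then exchanging $g_j$ and $g_k$ increases none of the sums $\sum_l\min(r,l)g_l$. By Ky Fan's principle, the new point lies in $G$. Hence $\IE(g_k-g_j)_+\le\IE(g_j-g_k)_+$, that is, $a_k\le a_j$.

In the variables $lg_l$, the same sums have the coefficients $\min(r/l,1)$, which are nonincreasing in $l$. So if $jg_j>kg_k$, the volume-preserving linear map which exchanges $jg_j$ and $kg_k$ keeps the point in $G$. As before, $ja_j\le ka_k$.
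\end{proof}

\begin{lemma}\label{lem:var}
For $1\le k\le n$ it holds that $\sqrt{\Var\, S_k(Z)}\le CS_k(m)/(k^{1/4}\log n)$.
\end{lemma}

\begin{proof}
We use a change of variables from \cite{Kla13}. The set $G$ is convex and stable under decreasing coordinates. Therefore $w=(\sqrt{g_l})_{l}$ has a density proportional to $\prod_lw_l$ on a convex set. The Brascamp--Lieb inequality \cite{BL76} gives $\Var\,\phi(w)\le\sum_l\IE[w_l^2(\partial_l\phi(w))^2]$ for smooth $\phi$. With \eqref{eq:lc} we obtain
\[
\Var\, S_k(Z)\le4\sum_{l}\min(k,l)^2\,\IE g_l^2\le8\sum_l\min(k,l)^2a_l^2 .
\]
By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:mk}
m_k=\sum_{l\ge k}a_l\ge ka_k\log(n/k).
\end{equation}
The averages $\mu_k:=S_k(m)/k$ are nonincreasing, and they satisfy $\mu_k\ge m_k$ and $\mu_k\ge k^{-1}\sum_{l\le k}la_l\ge ka_k/2$. Thus $ka_k\le3\mu_k/\ell_k$, where $\ell_k:=\log(en/k)$. For $l\ge k$ we have $\ell_k\le\ell_l(1+\log(l/k))$. Using Lemma~\ref{lem:mono} for the terms $l\le k$, we conclude that
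\[
\Var\, S_k(Z)\le\frac{72\mu_k^2}{\ell_k^2}\Big(k+k^2\sum_{l>k}\frac{(1+\log(l/k))^2}{l^2}\Big)\le\frac{CS_k(m)^2}{k\ell_k^2}.
\]
Finally, $\log n\le\ell_k(1+\log k)\le Ck^{1/4}\ell_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
We may assume that $s:=\eps\log n$ exceeds a large absolute constant, since otherwise both claims hold after enlarging $C$. By Lemma~\ref{lem:var} and \eqref{eq:lc}, for $1\le K\le n$,
\begin{equation}\label{eq:union}
\IP\Big[|S_k(Z)-S_k(m)|\ge\frac\eps2S_k(m)\text{ for some }k\ge K\Big]\le C\sum_{k\ge K}e^{-csk^{1/4}}\le Ce^{-csK^{1/4}}.
\end{equation}
For $K=1$, Ky Fan's principle shows that $\|Z\|_Y\le(1+\eps)\|m\|_Y$ with probability at least $1-Cn^{-c\eps}$.

Next take $K=\lceil n^{\eps/16}\rceil$. For $l<K$, \eqref{eq:mk} gives $a_l\le2m_1/(l\log n)$. Hence
\[
m_1-m_K\le\frac{2m_1(1+s/16)}{\log n}\le\frac\eps2m_1 .
\]
Outside the event in \eqref{eq:union} we therefore have, for $k<K$,
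\[
\frac{S_k(Z)}k\ge\frac{S_K(Z)}K\ge\Big(1-\frac\eps2\Big)m_K\ge\Big(1-\frac\eps2\Big)^2m_1\ge\Big(1-\frac\eps2\Big)^2\frac{S_k(m)}k .
\]
So $S_k(Z)\ge(1-\eps/2)^2S_k(m)$ for all $k$, and $\|Z\|_Y>(1-\eps)\|m\|_Y$. The exceptional probability is at most $C\exp(-n^{\eps/64})$. Both claims now follow from \eqref{eq:prob}.
\end{proof}

\section{Proof of Theorem \ref{thm:rigid}}\label{sec:rigid}

We begin with the dynamics. Call $F$ \emph{regular} if, in addition to our standing assumptions, it is smooth with a bounded Hessian. By convexity and permutation invariance, the quotients $(\partial_iF(x)-\partial_jF(x))/(x_i-x_j)$ are then nonnegative and bounded. Consider
\begin{equation}\label{eq:sde}
\dd x_i=\sqrt2\,\dd B_i+\big(b_i(x)-\partial_iF(x)\big)\dd t,\qquad b_i(x):=\sum_{j\ne i}\frac\beta{x_i-x_j},
\end{equation}
with independent Brownian motions $B_i$, and let $\mathcal L$ be the generator. Since $\Delta$ is a harmonic polynomial,
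\[
\mathcal L(-\log\Delta)=(1-\beta)|\nabla\log\Delta|^2+\sum_{i<j}\frac{\partial_iF-\partial_jF}{x_i-x_j},
\qquad
\mathcal L|x|^2=2n+\beta n(n-1)-2\langle\nabla F,x\rangle .
\]
Both expressions are bounded above, and $|x|^2-\log\Delta$ has compact sublevel sets in $W$. Hence \eqref{eq:sde} has a unique strong solution, which stays in $W$ for all times. As a non-explosive gradient diffusion, it leaves \eqref{eq:density} invariant. Below, all solutions are started in their invariant laws, independently of the Brownian motions.

Write $g_i=x_i-x_{i+1}$ for the gaps. The interaction contributes to the drift of $g_i$ the term
\begin{equation}\label{eq:A}
A_i(g):=b_i(x)-b_{i+1}(x)=\frac{2\beta}{g_i}-\sum_{j\ne i,i+1}\frac{\beta g_i}{P_{ij}(g)},\qquad P_{ij}(g):=(x_i-x_j)(x_{i+1}-x_j).
\end{equation}
Each $P_{ij}$ is positive and nondecreasing in every gap. For two gap vectors we put
\[
\Psi(g,h):=\sum_{i=1}^{n-1}(g_i-h_i)_+ ,
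\]
and we denote their coordinatewise minimum by $g\wedge h$.

\begin{lemma}\label{lem:kato}
Let $g,h\in(0,\infty)^{n-1}$, $S:=\{i\colon g_i>h_i\}$ and $L:=\sum_ig_i$. Then
\[
\sum_{i\in S}\big(A_i(g)-A_i(h)\big)\le-\beta n\frac{\Psi(g,h)}{L^2}-\beta\sum_{i\in S}h_i\Gamma_i,
\qquad
\Gamma_i:=\sum_{j\ne i,i+1}\Big(\frac1{P_{ij}(g\wedge h)}-\frac1{P_{ij}(h)}\Big),
\]
and all summands of $\Gamma_i$ are nonnegative.
\end{lemma}

\begin{proof}
Let $\tilde g=g\wedge h$. For $i\in S$ we have $\tilde g_i=h_i$, so $A_i(\tilde g)-A_i(h)=-\beta h_i\Gamma_i$. For $i\notin S$ we have $\tilde g_i=g_i$, so $A_i(g)\ge A_i(\tilde g)$. It therefore suffices to show that
\[
\sum_{i=1}^{n-1}\big(A_i(g)-A_i(\tilde g)\big)\le-\beta n\Psi(g,h)/L^2 .
\]
The sum of the $A_i$ telescopes to
\[
b_1-b_n=\beta\sum_{j>1}\frac1{x_1-x_j}+\beta\sum_{j<n}\frac1{x_j-x_n}.
\]
When we pass from $\tilde g$ to $g$, no denominator decreases, all remain at most $L$, and the increments add up to $n\Psi(g,h)$. The claim follows from $1/r-1/r'\ge(r'-r)/L^2$ for $0<r\le r'\le L$.
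\end{proof}

If two gap processes $g,h$ are driven by the same Brownian motions, then $g-h$ is continuously differentiable. Hence $\Psi=\Psi(g,h)$ is locally Lipschitz in time, with $\Psi'=\sum_{i\in S}(g_i-h_i)'$ almost everywhere. We first use this for the Gaussian ensemble $\xi^{(N)}$, by which we mean the convex $\beta$-ensemble with $N$ points and $F(x)=\beta|x|^2/4$.

\begin{lemma}\label{lem:gauss}
For $\beta\ge1$, $N\ge2$ and $1\le k\le N$,
\begin{equation}\label{eq:gaussmean}
2\sqrt N-Ck^{2/3}N^{-1/6}\le\IE\xi_k^{(N)}\le2\sqrt N+CN^{-1/6}.
\end{equation}
Moreover, $\IE[\xi_i^{(n)}-\xi^{(n)}_{i+1}]\le C\sqrt n\,s_i$ for $1\le i<n$.
\end{lemma}

\begin{proof}
Write $\xi=\xi^{(N)}$. By \cite[Theorem 1]{LR10}, $\IP[\xi_1\ge2\sqrt N(1+\eps)]\le Ce^{-cN\eps^{3/2}}$ for $0<\eps\le1$, uniformly in $\beta\ge1$. Together with the first fact in \eqref{eq:lc}, this gives the upper bound for large $N$. For bounded $N$ it follows from $\IE|\xi|^2=N(N-1)+2N/\beta$.

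By \cite{DE02}, $\xi$ is the spectrum of a symmetric tridiagonal matrix $T$ with centred diagonal entries and $T_{j,j+1}\sim\chi_{\beta(N-j)}/\sqrt\beta$. In particular, $\IE T_{j,j+1}\ge\sqrt{N-j-1}$. Let $1\le r\le N/8$ and $\ell=\lceil(N/r)^{1/3}\rceil$, so that $\ell\ge2$ and $r\ell\le N/2$. For $0\le a<r$, let $v_a$ be the unit vector whose entries at the positions $a\ell+j$, $1\le j<\ell$, are proportional to $\sin(\pi j/\ell)$, and whose other entries vanish. These vectors are orthonormal, and therefore
\[
\frac1r\sum_{j\le r}\IE\xi_j\ge\frac1r\sum_{a}\langle(\IE T)v_a,v_a\rangle\ge2\sqrt{N-r\ell}\,\cos\frac\pi\ell\ge2\sqrt N-Cr^{2/3}N^{-1/6}.
\]
The resulting bound also holds for $r>N/8$, because the left-hand side is nonnegative. For $k\le N/2$, the lower bound in \eqref{eq:gaussmean} now follows from $\sum_{j\le2k}\xi_j\le k\xi_1+k\xi_k$ and the upper bound. For $k>N/2$ it follows from $\IE\xi_k\ge-\IE\xi_1$.

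For the last claim, we first show that
\begin{equation}\label{eq:shift}
\IE[\xi^{(n)}_{a+j}-\xi^{(n)}_{a+j+1}]\le\IE[\xi^{(N)}_j-\xi^{(N)}_{j+1}],\qquad 1\le j<N\le n,\quad 0\le a\le n-N .
\end{equation}
Run \eqref{eq:sde} for both Gaussian ensembles, and drive the smaller one by $B_{a+1},\dots,B_{a+N}$. Let $h$ be its gap vector, and let $g$ be the gap vector of the points $a+1,\dots,a+N$ of the larger one. By \eqref{eq:A}, the remaining points of the larger system contribute negatively to the drift of $g$. Thus, with $A_j$ formed for $N$ points,
\[
(g_j-h_j)'\le A_j(g)-A_j(h)-\tfrac\beta2(g_j-h_j).
\]
Lemma~\ref{lem:kato} gives $\Psi'\le-\beta\Psi/2$. So $\IE\Psi\to0$ as time tends to infinity, and \eqref{eq:shift} follows by stationarity.

By symmetry we may assume $i\le n/2$. Apply \eqref{eq:shift} with $N=n-i+1$ and $a=i-j$, and sum over $j=1,\dots,i$. With \eqref{eq:gaussmean} this yields
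\[
i\,\IE[\xi_i^{(n)}-\xi_{i+1}^{(n)}]\le\IE[\xi_1^{(N)}-\xi_{i+1}^{(N)}]\le Ci^{2/3}n^{-1/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(a)]
We first reduce to regular $F$. The Moreau envelopes $F_k(x)=\inf_z\{F(z)+k|x-z|^2\}$ are convex and permutation invariant, have Lipschitz gradients, and increase to $F$. Since $F$ grows at least linearly, so does $F_1$. Convolution with a radial mollifier of small support makes $F_k$ regular and changes it by at most $1/k$. By dominated convergence, the expected gaps converge as $k\to\infty$. So let $F$ be regular. By scaling we may assume $D=1$. We may also assume that $n$ is large, since every expected gap is at most $D$.

By \eqref{eq:gaussmean} there is an absolute constant $c_0>0$ such that $\IE\xi_k^{(n)}\ge\frac32\sqrt n$ for $k:=\lceil c_0n\rceil$. Put $R:=\max\{36,(96/c_0)^{1/2}\}$. Let $x$ solve \eqref{eq:sde}, and let $y$ solve it with the same Brownian motions and the potential $\beta n|y|^2/(4R^2)$. At each time, $y$ has the law of $R\xi^{(n)}/\sqrt n$. Let $g,h$ be the gap vectors of $x,y$, and let $L=L(x)$. As $\partial_iF(x)\ge\partial_{i+1}F(x)$, Lemma~\ref{lem:kato} gives
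\begin{equation}\label{eq:psi}
\Psi'\le-\beta n\frac\Psi{L^2}-\beta\sum_{i\in S}h_i\Big(\Gamma_i-\frac n{2R^2}\Big).
\end{equation}

At a fixed time, consider the event
\[
\mathcal E:=\{L\le12,\ y_k\ge R,\ y_{n+1-k}\le-R\}.
\]
The density of $\xi^{(n)}$ is $e^{-|x|^2/4}$ times a log-concave function. Gaussian concentration for such densities (see \cite{BL00}) gives $\IP[\xi_k^{(n)}\le\sqrt n]\le e^{-n/16}$. By symmetry and \eqref{eq:span}, it follows that $\IP[\mathcal E^c]\le Ce^{-cn}$.

Suppose that $\mathcal E$ occurs and $i\in S$. Then $y_i-y_{i+1}<g_i\le12$. If $y_{i+1}\le0$, the $k$ largest points of $y$ have distance at least $R-12\ge24$ from $[y_{i+1},y_i]$. Otherwise, the $k$ smallest points do. For these $k$ indices $j$ we have $P_{ij}(h)\ge24^2$, whereas $P_{ij}(g\wedge h)\le L^2\le12^2$. Hence
\[
\Gamma_i\ge\frac{k}{192}\ge\frac n{2R^2}.
\]
On $\mathcal E^c$ we only use $\Gamma_i\ge0$ and $\sum_{i\in S}h_i\le L$. So \eqref{eq:psi} implies
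\[
\Psi'\le-\beta n\big(\Psi/L^2-L1_{\mathcal E^c}\big).
\]
Now integrate over $[0,T]$ and take expectations. Since $0\le\Psi\le L$, $\IE L=1$ and $\IE L^2\le2$, the Cauchy--Schwarz inequality gives
\[
\frac1T\int_0^T\IE[\Psi/L^2]\,\dd t\le\frac1{\beta nT}+Ce^{-cn}.
\]
Taking $T$ large, we find a time at which $\IE[\Psi/L^2]\le Ce^{-cn}$. At this time,
\[
\IE\Psi\le144\,\IE[\Psi/L^2]+\IE[L1_{\{L>12\}}]\le Ce^{-cn}.
\]
Lemma~\ref{lem:gauss} and $s_i\ge1/n$ yield $\IE g_i\le\IE h_i+\IE\Psi\le Cs_i$.
\end{proof}

For the remaining parts we assume $D=1$ and $n\ge8$; for smaller $n$ they are trivial. The reflection
\[
\check x:=(-x_n,\dots,-x_1)
\]
preserves $\cC$, $L$ and the class of convex $\beta$-ensembles. So it suffices to consider $i\le(n+1)/2$. For such $i$ and an integer $\ell\ge1$, put
\[
w(i,\ell):=n^{-2/3}\ell\,(i+\ell)^{-1/3},\qquad\Lambda(i,\ell):=\log(2+i/\ell).
\]
Then
\begin{equation}\label{eq:sums}
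\sum_{j\colon|j-i|\le\ell}s_j\le Cw(i,\ell)\le C(\ell/n)^{2/3}.
\end{equation}
Indeed, for $\ell\le i/2$ each term is at most $2s_i$. For $\ell>i/2$ we use that any $2\ell+1$ of the numbers $s_j$ add up to at most $C(\ell/n)^{2/3}$.

By the median of $u\in\IR^n$ on an index set $J$ we mean the midpoint of the interval of medians of $(u_j)_{j\in J}$. We write $\theta(u)$ for the median on $\{1,\dots,n\}$. The next lemma bounds from below the cost of moving the $i$-th point by about $\ell$ spacings.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_1\ge4$ with the following property. Let $i\le(n+1)/2$, $1\le\ell\le n/8$, $\delta:=C_1w(i,\ell)$ and $\Lambda:=\Lambda(i,\ell)$. Then there is a Borel set $G\subset W\cap\{L\le30\}$ with $\IP[\lambda\in G]\ge9/10$ such that for all $x\in G$, $z\in W$ and $u:=z-x$,
\begin{align*}
u_i\le\theta(u)-\delta\quad&\Longrightarrow\quad\cC(x,z)\ge c\,\ell^2/\Lambda,\\
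u_i\ge\theta(u)+\delta\quad&\Longrightarrow\quad\cC(x,z)\ge c\,\ell\min(i,\ell)/\Lambda .
\end{align*}
\end{lemma}

We postpone the proof and first complete that of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(b)--(d)]
With the notation of Lemma~\ref{lem:chain}, we claim that
\begin{align}
\IP\big[|\lambda_i-\bar\lambda-m_i|\ge2\delta,\ L(\lambda)\le30\big]&\le C\exp\big(-c\,\ell\min(i,\ell)/\Lambda\big),\label{eq:P1}\\
\IP\big[\lambda_i-\lambda_{n+1-i}\le m_i-m_{n+1-i}-2\delta\big]&\le C\exp\big(-c\,\ell^2/\Lambda\big)\qquad(i\le n/2).\label{eq:P2}
\end{align}

For upward deviations in \eqref{eq:P1}, apply \eqref{eq:PL} to
\[
A=G\cap\{x\colon x_i-\bar x\le m_i\},\qquad B=\{z\colon z_i-\bar z\ge m_i+2\delta,\ L(z)\le30\}.
\]
By \eqref{eq:lc}, $A$ has probability at least $1/e-1/10$. For $x\in A$ and $z\in B$ we have $u_i-\bar u\ge2\delta$. So either Lemma~\ref{lem:chain} applies, or $\theta(u)-\bar u\ge\delta$. In the second case, since $\delta\ge\ell/n$,
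\[
\cC(x,z)\ge60^{-2}\sum_{j<l}(u_j-u_l)^2=60^{-2}n\sum_j(u_j-\bar u)^2\ge cn^2\delta^2\ge c\ell^2 .
\]
Downward deviations are treated in the same way. As $\Lambda\ge\log2$, this proves \eqref{eq:P1}.

For \eqref{eq:P2}, let $G'$ be the set which Lemma~\ref{lem:chain} provides for $\check\lambda$. Let $B$ be the event in \eqref{eq:P2}, and let
\[
A=\{x\in G\colon\check x\in G',\ x_i-x_{n+1-i}\ge m_i-m_{n+1-i}\}.
\]
This set has probability at least $1/e-1/5$. For $x\in A$ and $z\in B$ we have $u_i-u_{n+1-i}\le-2\delta$. Hence $u_i\le\theta(u)-\delta$ or $\check u_i\le\theta(\check u)-\delta$. The first implication of the lemma and \eqref{eq:PL} give \eqref{eq:P2}.

In (b) we may assume $t\ge2C_1$. Take $\ell=\lfloor t/(2C_1)\rfloor\le n/8$, so that $2\delta\le ts_i$. If $\ell\le i$, then $\ell\min(i,\ell)/\Lambda\ge ct^2/\log(2i)$. If $\ell>i$, this quantity is at least $ct$. So (b) follows from \eqref{eq:P1} and \eqref{eq:span}.

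For (c) and (d), put $T:=n\eps^{3/2}\le n$. Fix $c_1\in(0,1/8]$ with $2C_1c_1^{2/3}\le1$. We may assume $T\ge1/c_1$. For the index $i$ we choose
\[
\ell:=\big\lfloor c_1T\max(1,i/T)^{1/3}\big\rfloor\in[1,n/8].
\]
Since $w(i,\ell)\le n^{-2/3}\min(\ell^{2/3},\ell i^{-1/3})\le c_1^{2/3}\eps$, we have $2\delta\le\eps$. If $i\le T$, then $\Lambda\le C$, so that
\[
\ell\min(i,\ell)/\Lambda\ge cTi\qquad\text{and}\qquad\ell^2/\Lambda\ge cT^2 .
\]
If $i>T$, then $\ell\le i$ and $\Lambda\le C(i/T)^{1/6}$, so that both quantities are at least
\[
cT^2(i/T)^{1/2}\ge\tfrac c2\big(T^2+\sqrt i\,\big).
\]
Summed over $i$, the bounds \eqref{eq:P1} and \eqref{eq:P2} thus give $Ce^{-cT}$ and $Ce^{-cT^2}$. The second is (d). The first gives (c) after reflection and addition of \eqref{eq:span}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We start with an observation. Suppose that the medians of $u$ on two index sets $J,J'$ differ by at least $\eta>0$, and that $|x_j-x_l|\le d$ for $j\in J$, $l\in J'$. Take the upper half of the set with the larger median and the lower half of the other set. This gives at least $|J||J'|/4$ distinct unordered pairs with $|u_j-u_l|\ge\eta$. Each contributes at least $(\eta/(2d+\eta))^2$ to $\cC(x,z)$. So the pairs from $J\times J'$ contribute at least
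\begin{equation}\label{eq:pairs}
\tfrac1{36}|J||J'|\min(1,\eta^2/d^2).
\end{equation}

Let $J_-:=\{j\ge1\colon i-\ell<j\le i\}$, which has $\min(i,\ell)$ elements. Let $J_0,J_1,\dots,J_\rho$ be consecutive blocks of indices with $|J_r|=2^r\ell$, starting at $i+1$. Here $\rho$ is maximal subject to $\max J_\rho\le n$, so $|J_\rho|\ge(n-i)/4\ge n/16$. Put
\[
d_r(x):=x_{\min J_-}-x_{\max J_r},\qquad\mathcal R(x):=\sum_{r=0}^\rho\frac{d_r(x)^2}{(2^r\ell)^2}.
\]
By part (a) and \eqref{eq:sums}, $\IE d_r(\lambda)\le Cw(i,2^r\ell)$. Writing $w=w(i,\ell)$ and using \eqref{eq:lc}, we get
\[
\IE\mathcal R(\lambda)\le Cn^{-4/3}\sum_{r\ge0}(i+2^r\ell)^{-2/3}\le Cw^2\Lambda/\ell^2 .
\]
By Markov's inequality, for a sufficiently large absolute constant $C_1\ge4$ the set
\[
G:=\{x\in W\colon L(x)\le30,\ d_0(x)\le\delta/2,\ \mathcal R(x)\le\delta^2\Lambda/\ell^2\}
\]
has probability at least $9/10$.

Let $x\in G$, let $\theta=\theta(u)$, and let $M_r$ be the median of $u$ on $J_r$. We claim that
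\begin{equation}\label{eq:claim}
|M_0-\theta|\ge\delta/4\quad\Longrightarrow\quad\cC(x,z)\ge c\ell^2/\Lambda .
\end{equation}
If $|M_\rho-\theta|\ge\delta/8$, then \eqref{eq:pairs} for $J_\rho$ and $\{1,\dots,n\}$ gives $\cC(x,z)\ge cn^2\min(1,\delta^2)\ge c\ell^2$. Otherwise, the numbers $\eta_r:=|M_r-M_{r-1}|$ add up to at least $\delta/8$. Different $r$ give different pairs in $J_{r-1}\times J_r$, so \eqref{eq:pairs} yields
\[
\cC(x,z)\ge c\sum_{r=1}^\rho(2^r\ell)^2\min\big(1,\eta_r^2/d_r(x)^2\big).
\]
If one of the minima equals $1$, this is at least $c\ell^2$. If not, the Cauchy--Schwarz inequality bounds it below by $c(\sum_r\eta_r)^2/\mathcal R(x)\ge c\ell^2/\Lambda$. This proves \eqref{eq:claim}.

Suppose that $u_i\le\theta-\delta$. Since $z$ is ordered, $u_j\le u_i+d_0(x)\le\theta-\delta/2$ for all $j\in J_0$, and \eqref{eq:claim} applies. Suppose that $u_i\ge\theta+\delta$. Then, similarly, $u_j\ge\theta+\delta/2$ for all $j\in J_-$. Either \eqref{eq:claim} applies, or the medians on $J_-$ and $J_0$ differ by at least $\delta/4$. In the latter case \eqref{eq:pairs} gives $\cC(x,z)\ge c\,\ell\min(i,\ell)$.
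\end{proof}

\section{Proof of Theorem \ref{thm:matrix}}\label{sec:matrix}

Let $\lambda=\lambda(Z)$. By Weyl's formula, $\lambda$ is the convex $\beta$-ensemble with $F=0$ on $\IB_X^n$ and $F=\infty$ elsewhere, and
\begin{equation}\label{eq:weyl}
\vol_{\beta,n}(\IB_{X,\beta}^n)=\kappa_{n,\beta}\int_{W\cap\IB_X^n}\Delta(x)^\beta\,\dd x
\end{equation}
with a constant $\kappa_{n,\beta}$ that does not depend on $X$. Theorem~\ref{thm:rigid} says nothing about $\bar\lambda$. This is the purpose of the following lemma, which we prove at the end of the section.

\begin{lemma}\label{lem:trace}
For all $r\ge0$ it holds that $\IP\big[n|\bar\lambda|\ge r\|\lambda\|_\infty\big]\le2e^{-(r^2-1)/4}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
As $\lambda$ and $\check\lambda$ have the same law, the vector $m$ of Theorem~\ref{thm:rigid} satisfies $m=\IE\lambda=\check m$ and $m_1=D/2$. By Theorem~\ref{thm:rigid}(a) and \eqref{eq:sums},
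\begin{equation}\label{eq:holder}
|m_i-m_j|\le CD(|i-j|/n)^{2/3}.
\end{equation}
So at least $cn$ coordinates of $m$ exceed $D/4$, and \eqref{eq:sandwich} gives $\|m\|_Y\ge cD\|\one\|_Y$. Using \eqref{eq:sandwich} once more, we obtain
\begin{equation}\label{eq:flat}
\|v\|_Y\le C\frac{\|v\|_\infty}D\|m\|_Y,\qquad v\in\IR^n .
\end{equation}

\emph{The lower tail.} The vector $v=(\lambda+\check\lambda)/2$ has the coordinates $(\lambda_i-\lambda_{n+1-i})/2$, and $\|v\|_Y\le\|\lambda\|_Y$. Outside the event in Theorem~\ref{thm:rigid}(d), we have $|m_i|\le|v_i|+\eps D$ for all $i$. By monotonicity and \eqref{eq:flat},
\[
\IP\big[\|\lambda\|_Y<(1-C\eps)\|m\|_Y\big]\le C\exp(-cn^2\eps^3).
\]

\emph{The upper tail.} We may assume $n\eps^{3/2}\ge1$, so that $n^2\eps^2\ge n\eps^{3/2}$. If $|\bar\lambda|\ge\eps D$ and $L(\lambda)\le12D$, then $\|\lambda\|_\infty\le|\bar\lambda|+12D\le13|\bar\lambda|/\eps$. Lemma~\ref{lem:trace} with $r=n\eps/13$ and \eqref{eq:span} therefore give $\IP[|\bar\lambda|\ge\eps D]\le C\exp(-cn\eps^{3/2})$. By Theorem~\ref{thm:rigid}(c), a bound of the same form holds for $\IP[\|\lambda-m\|_\infty\ge2\eps D]$. By \eqref{eq:flat},
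\[
\IP\big[\|\lambda\|_Y>(1+C\eps)\|m\|_Y\big]\le C\exp(-cn\eps^{3/2}).
\]
After dividing $\eps$ by an absolute constant, both tail bounds of the theorem follow from \eqref{eq:prob}.

\emph{The Fekete point.} As $\log\Delta$ is a strictly concave function of the gaps, all maximizers of $\Delta$ on $W\cap\IB_X^n$ have the same gaps. If $x$ is a maximizer, then so are $\check x$ and $(x+\check x)/2$. Hence $\gamma=\gamma^X$ exists and is unique. Theorem~\ref{thm:rigid}(a) holds for the present $F$ and every real $\beta\ge1$, with the same constant. As $\beta\to\infty$, the ensemble concentrates near the maximizers. Thus \eqref{eq:holder} also holds with $\gamma$ and $L(\gamma)$ in place of $m$ and $D$.

Return to the given $\beta$, and let $f$ be the density of $\lambda$. Fradelizi's inequality \cite{Fra97} states that a log-concave density on $\IR^n$ is at least $e^{-n}$ times its maximum at its barycentre. Hence $f(m)\ge e^{-n}f(\gamma)$, and \eqref{eq:mid} gives $\cC(m,\gamma)\le n$. Put $u:=\gamma-m$ and $D':=D+L(\gamma)$. Since $\bar u=0$, we have $\cC(m,\gamma)\ge n\|u\|_2^2/D'^2$, and so $\|u\|_2\le D'$.

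Write $\|u\|_\infty=\eta D'$. By \eqref{eq:holder} for $m$ and $\gamma$, at least $cn\eta^{3/2}$ coordinates of $u$ have modulus at least $\eta D'/2$. Hence $n\eta^{7/2}\le C$. As $|D-L(\gamma)|\le2\eta D'$, we have $D'\le3D$ for large $n$. Now \eqref{eq:flat} gives
\begin{equation}\label{eq:mgamma}
\|m\|_Y=\big(1+O(n^{-2/7})\big)\|\gamma\|_Y .
\end{equation}

\emph{The volumes.} Both sides of \eqref{eq:location} are unchanged if the norms are multiplied by constants, so let $\|\one\|_X=\|\one\|_Y=1$. By \eqref{eq:sandwich}, $\IB_\infty^n\subset\IB_X^n\subset n\IB_1^n$. Consequently, $2/n\le\delta_X\le2n$, and $K:=W\cap\IB_X^n$ satisfies $\log\vol_n(K)=O(n\log n)$. On $K$ we have $\Delta\le\Delta(\gamma)$. On its subset $(1-\frac1n)\gamma+\frac1nK$ we have
\[
\Delta\ge(1-1/n)^{n(n-1)/2}\Delta(\gamma)\ge e^{-n/2}\Delta(\gamma).
\]
It follows that
\[
\log\int_K\Delta(x)^\beta\,\dd x=(d_n-n)\log\delta_X+O(n\log n)=d_n\log\delta_X+O(n\log n).
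\]
The same holds for $Y$. By \eqref{eq:weyl}, the ratio of volume radii in the definition of $\tau$ equals $(1+O(n^{-1}\log n))\,\delta_Y/\delta_X$. Together with \eqref{eq:mgamma}, this proves \eqref{eq:location}.
\end{proof}

It remains to prove Lemma~\ref{lem:trace}. We use the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec \cite{KL19}; see also \cite{HKS21}. It states that if $f_1,\dots,f_4\colon\mathbb Z^n\to[0,\infty)$ satisfy
\[
f_1(\nu)f_2(\nu')\le f_3\Big(\Big\lfloor\frac{\nu+\nu'}2\Big\rfloor\Big)f_4\Big(\Big\lceil\frac{\nu+\nu'}2\Big\rceil\Big),\qquad\nu,\nu'\in\mathbb Z^n,
\]
with coordinatewise rounding, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
We may assume $r\ge1$. Condition on the moduli $a_1>\dots>a_n>0$ of the eigenvalues. As $\IB_X^n$ is invariant under sign changes, the vector of their signs $\sigma\in\{-1,1\}^n$ has a law proportional to $\prod_{i<j}|\sigma_ia_i-\sigma_ja_j|^\beta$. This law is invariant under scaling of $a$, so let $a_1=1$. It is the limit as $\eta\downarrow0$ of the laws
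\[
\pi(\sigma)\propto\prod_{i<j}\big(|\sigma_ia_i-\sigma_ja_j|+\eta\big)^\beta,\qquad0<\eta\le1 .
\]
It suffices to bound the $\pi$-probability of $|\sum_i\sigma_ia_i|\ge r$.

Consider the quadratic form
\[
Q(H):=\int_\IR\int_\IR\frac{(H(s)-H(t))^2}{(|s-t|+\eta)^2}\,\dd s\,\dd t ,
\]
and let $\chi_i$ be the indicator function of $[-a_i,a_i]$. For $i<j$, the associated bilinear form is
\[
Q(\chi_i,\chi_j)=4\int_{-a_j}^{a_j}\int_{a_i}^\infty\frac{\dd s\,\dd t}{(s-t+\eta)^2}=4\log\frac{a_i+a_j+\eta}{a_i-a_j+\eta}.
\]
Hence $\log(|\sigma_ia_i-\sigma_ja_j|+\eta)+\frac18\sigma_i\sigma_jQ(\chi_i,\chi_j)$ does not depend on $\sigma$, and therefore
\[
\pi(\sigma)\propto\exp\Big(-\frac\beta{16}Q(H)\Big),\qquad H:=\sum_i\sigma_i\chi_i .
\]
Encode $\sigma$ by $\nu\in\mathbb Z^n$, where $\nu_k:=\#\{i\le k\colon\sigma_i=1\}$ and $\nu_0:=0$. The vectors that occur are exactly those with increments in $\{0,1\}$, and we extend $\pi$ by zero to $\mathbb Z^n$. With $k(t):=\#\{i\colon a_i\ge|t|\}$, we have $H(t)=2\nu_{k(t)}-k(t)$.

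Let $\nu,\nu'$ encode sign vectors with $\sum_i\sigma_ia_i\ge r$ and $\sum_i\sigma_i'a_i\le-r$. The vectors $\nu^-:=\lfloor(\nu+\nu')/2\rfloor$ and $\nu^+:=\lceil(\nu+\nu')/2\rceil$ again have increments in $\{0,1\}$. The corresponding functions satisfy $H^++H^-=H+H'$. The function $E:=(H-H')/2$ is integer-valued, and $E_0:=(H^+-H^-)/2\in\{0,1\}$ is its residue modulo $2$. By the parallelogram law,
\[
Q(H)+Q(H')-Q(H^+)-Q(H^-)=2\big(Q(E)-Q(E_0)\big).
\]
Since $|E_0(s)-E_0(t)|\le|E(s)-E(t)|$ for all $s,t$, we get a lower bound for $Q(E)-Q(E_0)$ by integrating only over the pairs with exactly one member in $[-1,1]$. Both functions vanish outside $[-1,1]$, and
\[
\int_{|s|>1}\frac{\dd s}{(|s-t|+\eta)^2}\ge\frac2{1+\eta}\ge1\qquad\text{for }|t|\le1 .
\]
Moreover, $\int_{-1}^1E=\sum_i\sigma_ia_i-\sum_i\sigma_i'a_i\ge2r$, so that $\int_{-1}^1E^2\ge2r^2$. Altogether,
\[
Q(E)-Q(E_0)\ge2\int_{-1}^1(E^2-E_0^2)\,\dd t\ge4(r^2-1).
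\]
As $\beta\ge1$, this shows that $\pi(\nu)\pi(\nu')\le e^{-(r^2-1)/2}\pi(\nu^-)\pi(\nu^+)$. The discrete Pr\'ekopa--Leindler inequality gives
\[
\pi\Big[\sum_i\sigma_ia_i\ge r\Big]\,\pi\Big[\sum_i\sigma_ia_i\le-r\Big]\le e^{-(r^2-1)/2}.
\]
The two factors are equal by symmetry, and the lemma follows.
\end{proof}

\end{document}
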